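\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[nointegrals]{wasysym}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\pub}{\mbox{\Circle}}
\newcommand{\anon}{\mbox{\LEFTcircle}}
\newcommand{\priv}{\mbox{\CIRCLE}}
\newcommand{\push}{{\triangleright}}
\newcommand{\pull}{{\triangleleft}}
\newcommand{\pushpull}{{\diamond}}
\newcommand{\pr}{\mathsf{p}}
\newcommand{\dir}{\mathsf{d}}
\newcommand{\ob}{\mathsf{o}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\init}{\mathfrak{i}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\cu}{\mathsf{u}}
\newcommand{\cv}{\mathsf{v}}
\newcommand{\cw}{\mathsf{w}}
\newcommand{\cx}{\mathsf{x}}
\newcommand{\cy}{\mathsf{y}}
\newcommand{\cz}{\mathsf{z}}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}

\begin{document}

\title{When Is One Gossip More Informative Than Another?}
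\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Short Proof of the Classification of Call Types}
\institute{}
\maketitle

\begin{abstract}
Apt, Grossi and van der Hoek defined 18 types of calls for epistemic
gossip protocols and determined, for three or more agents, all
inclusions between the associated indistinguishability relations. We
give a short, self-contained proof of their theorem. We restate the
classification as a single criterion on a pair of call types. The
criterion is sufficient because it lets an agent compute her view under
the second type from her view under the first. Its necessity follows
from three tests, one for each parameter of a call type, which use
sequences of at most three calls.
\end{abstract}

\section{Introduction}

The gossip problem \cite{Tij71,BS72} concerns a group of agents who
start with one secret each and pass secrets on in pairwise calls. In
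an epistemic gossip protocol \cite{ADGH14,AGH16} an agent uses her
knowledge to decide whom to call. That knowledge is determined by the
call sequences she is unable to tell apart, and so it depends on what a
call reveals, and to whom.

\paragraph{Background}
Apt, Grossi and van der Hoek \cite{AGH18} described a call by three
parameters: privacy, direction and observance. This gives 18 call
types, each with its own indistinguishability relations. Their main
result, \cite[Theorem~1]{AGH18}, settles all 153 comparisons between
these types. After two auxiliary results, the proof deals separately
with equalities, strict inclusions and incomparabilities, in three
lemmas with thirteen items in total. It involves five inductions and
some thirty checks of particular pairs of call sequences. The same
parameters were later studied in \cite{DHK20}, where decidability and
completeness results are obtained. We know of no other proof of the
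classification, so we measure ours against that of \cite{AGH18}.

Our tool is an agent's \emph{view} of a call sequence. Apt and Wojtczak
\cite{AW16} introduced views for one call type (fully private,
push-pull, with observance $\alpha$) and proved that
indistinguishability is then equality of views; see also
\cite[Theorem~4]{AW17}. Behind this lies the standard description of
knowledge by local histories \cite{FHMV95}.
Proposition~\ref{prop:views} adapts their result to all 18 types, and
we prove it from the definitions.

\paragraph{Contributions}
We prove the classification in full, including the stronger form noted
in \cite{AGH18}, in which the relations are compared for each agent
separately. No earlier result is assumed. The simplification has two
sources.

First, we prove one criterion for inclusion. Equality, strictness and
incomparability are read off from it and need no arguments of their
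own.

Second, one construction replaces the catalogue of counterexamples. We
take a call $\cu$ that passes a secret between two other agents, and a
\emph{decoy} $\cv$ that the observing agent confuses with $\cu$ but
that does not pass this secret. Appending one call to $\cu$ and $\cv$
separates the directions. Prefixing one more separates the observances.
The construction fails in just one situation, and this accounts for the
special form of the classification for three agents.

Instances of our test sequences occur among the examples of
\cite{AGH18}, and the observations used in the first and third cases of
Lemma~\ref{lem:suff} are made there too. What we add is the criterion
and the uniform proof of its necessity.

\paragraph{Paper outline}
Section~\ref{sec:gossip} recalls calls and their types.
Section~\ref{sec:relations} recalls the indistinguishability relations
and expresses them through views. The classification is stated and
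proved in Section~\ref{sec:class}. Section~\ref{sec:app} draws a
consequence of the proof, and Section~\ref{sec:concl} concludes.

\section{Knowledge-Based Gossip}\label{sec:gossip}

The setting is that of \cite{AGH18}. There is a finite set $\Ag$ of at
least three \bfe{agents}. The agents $a,b,c,\dots$ own distinct
\bfe{secrets} $A,B,C,\dots$, one each.

\subsection{Calls}

A \bfe{call} is an ordered pair $ij$ of distinct agents, the caller $i$
and the callee $j$. These two are \bfe{involved} in the call and are
each other's \emph{partner}. The \emph{reverse} of $ij$ is $ji$. A
\bfe{call type} is a triple $\tau=(\pr,\dir,\ob)$ with the following
components.
\begin{itemize}
\item The \bfe{privacy} $\pr$. An agent who is not involved in a call
sees who calls whom (\pub), sees only that there is a call (\anon), or
sees nothing (\priv).
\item The \bfe{direction} $\dir$. The call $ij$ \bfe{affects} only $j$
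(push, $\push$), only $i$ (pull, $\pull$), or both $i$ and $j$
(push-pull, $\pushpull$).
\item The \bfe{observance} $\ob$. An affected agent sees her partner's
secrets as they were before the call ($\beta$), or only her own secrets
as they are after it ($\alpha$).
\end{itemize}
We order privacy and observance by $\pub<\anon<\priv$ and
$\beta<\alpha$.

\subsection{Call sequences}

A \bfe{call sequence} $\cc$ is a finite sequence of calls. We write
$|\cc|$ for its length, $\epsilon$ for the empty sequence and a dot for
concatenation. All calls of a sequence are interpreted under the same
type. As in \cite{AGH18}, two types are compared by interpreting the
same sequences under each of them.

In the initial situation $\init$ every agent holds just her own secret.
A call adds to the secrets of each affected agent those of her partner,
and changes nothing else. We write $\cc(\init)_a$ for the set of
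secrets that $a$ holds after $\cc$, the direction being understood. The
following facts are immediate from the definition of the directions.

\begin{note}\label{note:dir}
Let $i$ and $j$ be distinct agents.
\begin{enumerate}[(i)]
\item Under $\pushpull$ the calls $ij$ and $ji$ have the same effect on
the sets of secrets.
\item Under a direction $\dir\neq\pushpull$ exactly one of $ij$ and
$ji$ affects $j$. The other one affects $j$ under both directions
different from $\dir$.
\end{enumerate}
\end{note}

\section{Indistinguishability of Call Sequences}\label{sec:relations}

In this section we fix an agent $a$ and a call type
$\tau=(\pr,\dir,\ob)$.

\subsection{The $\sim^\tau_a$ relations}

We restate Definition~3 and Table~1 of \cite{AGH18}.

\begin{definition}\label{def:sim}
Let $\approx$ be the least relation on call sequences that satisfies
the following clauses.
\begin{description}
\item[{[Base]}] $\epsilon\approx\epsilon$.
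\item[{[Out]}] Let $\cc\approx\dd$, and let $\cx,\cy$ be calls that do
not involve $a$. If $\pr=\pub$, then $\cc.\cx\approx\dd.\cx$. If
$\pr=\anon$, then $\cc.\cx\approx\dd.\cy$. If $\pr=\priv$, then
$\cc.\cx\approx\dd$ and $\cc\approx\dd.\cx$.
\item[{[In]}] Let $\cc\approx\dd$, and let $\cx$ be a call that
involves $a$, with partner $b$. Then $\cc.\cx\approx\dd.\cx$ in each of
these cases:
\begin{itemize}
\item $\cx$ does not affect $a$;
\item $\cx$ affects $a$, $\ob=\alpha$ and
$\cc.\cx(\init)_a=\dd.\cx(\init)_a$;
\item $\cx$ affects $a$, $\ob=\beta$ and $\cc(\init)_b=\dd(\init)_b$.
\end{itemize}
\end{description}
The \bfe{indistinguishability relation} $\sim^\tau_a$ is the
equivalence relation generated by $\approx$.
\end{definition}

\subsection{Views}

\begin{definition}\label{def:view}
The \bfe{record} $r(\cc,\cx)$ of a call $\cx$ made after $\cc$ is the
word of at most one letter given in Table~\ref{tab:record}. A call is
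\emph{silent} if its record is empty. The $\tau$-\bfe{view} of agent
$a$ is the concatenation of the records:
\[
V(\epsilon)=\epsilon,\qquad V(\cc.\cx)=V(\cc).r(\cc,\cx).
\]
\end{definition}

\begin{table}[htb]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Role of $a$ in $\cx$ & Parameter & $r(\cc,\cx)$\\
\midrule
not involved & $\pr=\pub$ & $\cx$\\
 & $\pr=\anon$ & $*$\\
 & $\pr=\priv$ & $\epsilon$\\
\midrule
involved, not affected & & $\cx$\\
\midrule
affected, with partner $b$ & $\ob=\alpha$ & $(\cx,\ \cc.\cx(\init)_a)$\\
 & $\ob=\beta$ & $(\cx,\ \cc(\init)_b)$\\
\bottomrule
\end{tabular}
\medskip
\caption{What agent $a$ records of a call}\label{tab:record}
\end{table}

\begin{proposition}\label{prop:views}
$\cc\sim^\tau_a\dd$ iff $V(\cc)=V(\dd)$.
\end{proposition}

\begin{proof}
Every letter other than $*$ names its call, and the recorded sets are
the ones compared in [In]. So [Out] and [In] say precisely that
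$\cc\approx\dd$ implies
\begin{enumerate}[(a)]
\item $\cc.\cx\approx\dd$ and $\cc\approx\dd.\cx$, whenever $\cx$ is
silent;
\item $\cc.\cx\approx\dd.\cy$, whenever $r(\cc,\cx)$ and $r(\dd,\cy)$
are the same letter.
\end{enumerate}
Equality of views is an equivalence relation closed under (a) and (b).
Hence it contains $\sim^\tau_a$.

Conversely, let $V(\cc)=V(\dd)$. We show $\cc\approx\dd$ by induction
on $|\cc|+|\dd|$. If both sequences are empty, use [Base]. If one of
them ends in a silent call, remove that call and use the induction
hypothesis and (a). Otherwise the common view is nonempty, and its last
letter is the record of the last call of each sequence. Remove these
two calls and use the induction hypothesis and (b). \qed
\end{proof}

From now on we use this proposition without mention.

\section{Classification of the $\sim^\tau_a$ Relations}\label{sec:class}

The second assertion below is Theorem~1 of \cite{AGH18}, stated for
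each agent separately. The first is the form in which we prove it.

\begin{theorem}\label{thm:main}
Let $|\Ag|\geq 3$ and $a\in\Ag$, and let $\tau=(\pr,\dir,\ob)$ and
$\tau'=(\pr',\dir',\ob')$ be call types. Then
${\sim^\tau_a}\subseteq{\sim^{\tau'}_a}$ iff at least one of the
following conditions holds:
\begin{description}
\item[(C1)] $\pr=\pub$;
\item[(C2)] $\pr\leq\pr'$, $\dir=\dir'$ and $\ob\leq\ob'$;
\item[(C3)] $|\Ag|=3$, $\pr=\anon\leq\pr'$ and $\dir'=\pushpull$.
\end{description}
Consequently the relations $\sim^\tau_a$ are ordered as in
Figure~\ref{fig:three} if $|\Ag|=3$, and as in Figure~\ref{fig:more} if
$|\Ag|>3$. That is, types in the same node have equal relations, every
arrow is a strict inclusion, and there is no inclusion between
different nodes except along directed paths.
\end{theorem}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[every node/.style={font=\small}]
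\node (bot) at (0,0) {$(\pub,\dir,\ob)$};
\node (m1) at (0,2.2) {$(\anon,\pushpull,\ob)$};
\node (m2) at (0,3.3) {$(\priv,\pushpull,\beta)$};
\node (m3) at (0,4.4) {$(\priv,\pushpull,\alpha)$};
\node (l1) at (-4,1.1) {$(\anon,\push,\beta)$};
\node (l2) at (-5,2.2) {$(\priv,\push,\beta)$};
\node (l3) at (-3,2.2) {$(\anon,\push,\alpha)$};
\node (l4) at (-4,3.3) {$(\priv,\push,\alpha)$};
\node (r1) at (4,1.1) {$(\anon,\pull,\beta)$};
\node (r2) at (5,2.2) {$(\priv,\pull,\beta)$};
\node (r3) at (3,2.2) {$(\anon,\pull,\alpha)$};
\node (r4) at (4,3.3) {$(\priv,\pull,\alpha)$};
\foreach \src/\tgt in {bot/m1,m1/m2,m2/m3,bot/l1,l1/l2,l1/l3,l2/l4,%
l3/l4,l1/m1,l3/m1,bot/r1,r1/r2,r1/r3,r2/r4,r3/r4,r1/m1,r3/m1}
  {\draw[->,thick] (\src) -- (\tgt);}
\end{tikzpicture}
\caption{The order for three agents. A node that mentions $\dir$ or
$\ob$ comprises all values of that parameter.}\label{fig:three}
\end{figure}

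\begin{figure}[htb]
\centering
\begin{tikzpicture}[every node/.style={font=\small}]
\node (bot) at (0,0) {$(\pub,\dir,\ob)$};
\node (m1) at (0,1.1) {$(\anon,\pushpull,\beta)$};
\node (m2) at (-1,2.2) {$(\priv,\pushpull,\beta)$};
\node (m3) at (1,2.2) {$(\anon,\pushpull,\alpha)$};
\node (m4) at (0,3.3) {$(\priv,\pushpull,\alpha)$};
\node (l1) at (-4,1.1) {$(\anon,\push,\beta)$};
\node (l2) at (-5,2.2) {$(\priv,\push,\beta)$};
\node (l3) at (-3,2.2) {$(\anon,\push,\alpha)$};
\node (l4) at (-4,3.3) {$(\priv,\push,\alpha)$};
\node (r1) at (4,1.1) {$(\anon,\pull,\beta)$};
\node (r2) at (3,2.2) {$(\priv,\pull,\beta)$};
\node (r3) at (5,2.2) {$(\anon,\pull,\alpha)$};
\node (r4) at (4,3.3) {$(\priv,\pull,\alpha)$};
\foreach \src/\tgt in {bot/m1,m1/m2,m1/m3,m2/m4,m3/m4,bot/l1,l1/l2,%
l1/l3,l2/l4,l3/l4,bot/r1,r1/r2,r1/r3,r2/r4,r3/r4}
  {\draw[->,thick] (\src) -- (\tgt);}
\end{tikzpicture}
\caption{The order for more than three agents.}\label{fig:more}
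\end{figure}

Fix $a$, $\tau$ and $\tau'$ as in the theorem, and write $\sim$ for
$\sim^\tau_a$ and $\sim'$ for $\sim^{\tau'}_a$. We begin with the
sufficiency of the conditions.

\begin{lemma}\label{lem:suff}
Each of {\rm(C1)}, {\rm(C2)} and {\rm(C3)} implies
${\sim}\subseteq{\sim'}$.
\end{lemma}

\begin{proof}
We show that in each case the $\tau$-view of a sequence determines its
$\tau'$-view.

\smallskip\noindent
(C1) The $\tau$-view lists all the calls, so it determines the sequence
itself.

\smallskip\noindent
(C2) To raise the privacy from \pub\ to \anon, replace by $*$ the calls
that do not involve $a$. To raise it from \anon\ to \priv, erase every
$*$. To pass from $\beta$ to $\alpha$, replace each recorded set by its
union with $\{A\}$ and all the sets recorded before it. This is correct
because $a$ holds exactly her own secret and those she has received.

\smallskip\noindent
(C3) Let $\Ag=\{a,b,c\}$. The $\tau$-view determines the sequence,
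except that each $*$ may stand for $bc$ or for $cb$. Under $\tau'$
these two calls have the same effect, since $\dir'=\pushpull$, and the
same record, since $\pr'\neq\pub$. So all choices give the same
$\tau'$-view. \qed
\end{proof}

For necessity we need the inclusion only on short sequences.

\begin{lemma}\label{lem:nec}
Suppose that $\cc\sim\dd$ implies $\cc\sim'\dd$ whenever
$|\cc|,|\dd|\leq 3$. Then {\rm(C1)}, {\rm(C2)} or {\rm(C3)} holds.
\end{lemma}

\begin{proof}
We assume that (C1) and (C3) fail and derive the three parts of (C2) in
turn. Choose two further agents $b$ and $c$.

\smallskip\noindent
\emph{Privacy.} As $\pr\neq\pub$, we have $bc\sim cb$. Hence
$bc\sim' cb$, and so $\pr'\neq\pub$. If $\pr=\priv$, then also
$bc\sim\epsilon$, hence $bc\sim'\epsilon$, and so $\pr'=\priv$. Thus
$\pr\leq\pr'$.

\smallskip\noindent
\emph{The decoy.} Let $\cu$ be a call between $b$ and $c$ that affects
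$b$ under $\dir'$, and put
\[
\cv=
\begin{cases}
\text{the reverse of $\cu$} & \text{if $\dir'\neq\pushpull$,}\\
\text{$ce$, for a fourth agent $e$} & \text{if $\dir'=\pushpull$ and $|\Ag|>3$,}\\
\epsilon & \text{if $\dir'=\pushpull$ and $|\Ag|=3$.}
\end{cases}
\]
In the last case $\pr=\priv$, because $\pr=\anon$ would give (C3). So
in all cases:
\begin{itemize}
\item $\cu$ and $\cv$ do not involve $a$, and they contribute the same
word, $*$ or $\epsilon$, to a $\tau$-view;
\item under $\dir'$, the call $\cu$ gives $b$ the secrets of $c$,
whereas $\cv$ gives $b$ nothing.
\end{itemize}

\noindent
\emph{Direction.} Suppose that $\dir\neq\dir'$. There is a call $\cz$
between $a$ and $b$ that affects $a$ under $\dir'$ and satisfies
\[
\cu.\cz\ \sim\ \cv.\cz .
\]
Indeed, if $\dir\neq\pushpull$, then by Note~\ref{note:dir}(ii) we can
take $\cz$ to affect $a$ under $\dir'$ but not under $\dir$. Its
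$\tau$-record is then just $\cz$ in both sequences. If
$\dir=\pushpull$, then $\dir'\neq\pushpull$, so $\cv$ is the reverse of
$\cu$ and has the same effect under $\dir$. In that case any $\cz$ has
the same $\tau$-record in both sequences.

Under $\dir'$, however, $b$ holds $\{B,C\}$ after $\cu$ and $\{B\}$
after $\cv$, while $a$ holds $\{A\}$. So, whatever $\ob'$ is, the set
in the $\tau'$-record of $\cz$ contains $C$ for the first sequence and
not for the second. Hence $\cu.\cz\not\sim'\cv.\cz$, a contradiction.
Thus $\dir=\dir'$.

\smallskip\noindent
\emph{Observance.} Suppose that $\ob=\alpha$ and $\ob'=\beta$. Take a
call $\cw$ between $a$ and $c$ and a call $\cz$ between $a$ and $b$,
both affecting $a$ under the common direction, and compare
\[
\cw.\cu.\cz\qquad\text{and}\qquad\cw.\cv.\cz .
\]
Just before $\cz$, agent $a$ holds $\{A,C\}$ in both sequences. Agent
$b$ then holds $\{B,C\}$ or $\{A,B,C\}$ in the first, and $\{B\}$ in
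the second. So the $\alpha$-record of $\cz$ is $(\cz,\{A,B,C\})$ in
both sequences, while its $\beta$-records differ. The two sequences are
therefore related by $\sim$ but not by $\sim'$, a contradiction. Thus
$\ob\leq\ob'$. \qed
\end{proof}

The two lemmas prove the first assertion of Theorem~\ref{thm:main}, and
it remains to read off the figures. By (C1) the six types with privacy
\pub\ lie below all types, so they are equal. No other type lies below
them, since (C2) and (C3) require $\pr\leq\pr'$. Condition (C2)
arranges the other twelve types into three mutually incomparable copies
of the product order $\{\anon<\priv\}\times\{\beta<\alpha\}$, one for
each direction. If $|\Ag|>3$, then (C3) never holds, and we have
Figure~\ref{fig:more}.

If $|\Ag|=3$, then (C3) adds exactly that every type with privacy
\anon\ lies below the whole push-pull copy. This identifies
$(\anon,\pushpull,\alpha)$ with $(\anon,\pushpull,\beta)$, which turns
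that copy into a chain of three nodes. It also puts the four push and
pull types with privacy \anon\ below the chain, and strictly so, since
none of the conditions gives a converse inclusion. This is
Figure~\ref{fig:three}, and the proof of Theorem~\ref{thm:main} is
complete.

\section{An Application of the Classification}\label{sec:app}

The proof also shows how many calls it takes to refute an inclusion.

\begin{corollary}
Let $|\Ag|\geq 3$. If ${\sim^\tau_a}\not\subseteq{\sim^{\tau'}_a}$,
then there are sequences $\cc,\dd$ of at most three calls with
$\cc\sim^\tau_a\dd$ and $\cc\not\sim^{\tau'}_a\dd$. For some pairs of
types two calls do not suffice.
\end{corollary}

\begin{proof}
The first claim follows from Lemmas~\ref{lem:suff} and~\ref{lem:nec}.
For the second, take $\tau=(\priv,\dir,\alpha)$ and
$\tau'=(\priv,\dir,\beta)$. The inclusion fails by
Theorem~\ref{thm:main}. Let $\cc$ and $\dd$ have at most two calls and
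the same $\tau$-view. If this view has two letters, then $\cc=\dd$.
Otherwise $a$ is involved in at most one call, and before it her
partner does not hold $A$. The set recorded under $\beta$, if there is
one, is then the set recorded under $\alpha$ with $A$ removed. In both
cases $\cc\sim^{\tau'}_a\dd$. \qed
\end{proof}

\section{Conclusions}\label{sec:concl}

We derived the classification of \cite{AGH18} by unfolding the
inductive definition of indistinguishability once, in
Proposition~\ref{prop:views}, and then testing the three parameters one
after another. The proof also explains why three agents are a special
case. The tests for direction and observance need a decoy. One is
supplied by a one-way direction, by a fourth agent, or by full privacy.
When none of these is available, the observing agent can reconstruct
from her view what everybody holds under push-pull, and this yields the
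additional inclusions (C3).

\end{document}
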